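# Differentially Private Post-Processing for Fair Regression Without a Bounded Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a regressor can be post-processed for statistical parity under pure differential privacy with no bound on the range or moments of its outputs, although the output distributions cannot then be learned. The algorithm has three steps: it finds a grid at whose points parity nearly holds, hashes the grid cells to estimate the distributions on the heavy cells without locating them, and solves a barycenter problem inside each heavy cell. Its sample complexity depends on the output distributions only through $\ln\ln(\mathrm{OPT}/\gamma)$, where $\mathrm{OPT}$ is the cost of fairness and $\gamma$ is the excess cost allowed, and we prove that this dependence is optimal. For bounded outputs, a fixed privacy budget and a fairness slack of order $n^{-1/2}$, the optimal excess cost is $\exp(-\exp(\Theta(\sqrt n)))$.

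## 1 Introduction

A regressor that predicts incomes, prices or medical expenses may be required both to treat demographic groups alike and to protect the people in its training data. Post-processing is a convenient way to meet the two requirements. Xian, Li, Kamath and Zhao (2024) privately estimate each group's output distribution with a histogram, and then transport the estimates to their Wasserstein barycenter.

Their algorithm must be given an interval containing the outputs. They remark that pure differential privacy makes this necessary, citing the packing bound of Hardt and Talwar (2010). For estimating the distributions this is correct: no fixed number of samples suffices even to locate a point mass on $\mathbb R$. A post-processor, however, only has to say how far to move an output once it is shown one. *Does private fair regression itself need a bounded range?*

In this paper, we show that it does not. Let $\mathrm{OPT}$ be the least mean squared change to the outputs that achieves $\alpha$-approximate statistical parity. For a constant number of balanced groups and constant confidence, our $\varepsilon$-differentially private algorithm takes
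$$n=O\left(\frac1{\varphi^2}+\frac{\ln^2(2/\varphi)+\ln\ln(3+\mathrm{OPT}/\gamma)}{\varepsilon\varphi}\right)$$
samples and returns an $(\alpha+\varphi)$-fair post-processor of cost at most $\max(\mathrm{OPT},\gamma)$. It is not told $\mathrm{OPT}$. The output distributions may have atoms, no mean, and clusters arbitrarily far apart.

The result also improves on the bounded case. For fixed $\varepsilon$, the bounds of Xian et al. give fairness slack and excess error $\widetilde O(n^{-1/3})$ at their error-optimal number of bins. We obtain slack $O(n^{-1/2})$ and excess error $\exp(-\exp(\Omega(\sqrt n)))$ against the same benchmark. A lower bound shows that the double exponential is the right order.

**Paper Organization.** Section 2 fixes the setting. Section 3 presents the algorithm, with its guarantees in Section 3.4. Section 4 gives the lower bounds. Proofs are in the appendices.

### 1.1 Related Work

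**Differential Privacy.** Releasing a CDF or a quantile over an infinite domain is impossible with a uniform sample bound (Bun et al., 2015). Dong and Yi (2021) remove prior range bounds using a doubling search, which we also use. They pay logarithmically for an unknown location and doubly logarithmically for an unknown scale. Our algorithm pays for neither the location nor the spread of the data.

Hashing is known to avoid packing bounds for learning point functions (Beimel et al., 2010, 2013), and it underlies private frequency sketches (Zhao et al., 2022). It destroys order, so we need a new mechanism to recover ranks (Section 3.2). That mechanism uses the binary tree noise of Dwork et al. (2010) and Chan et al. (2011), which is optimal for prefix sums (Bairaktari et al., 2026; Harrison and Leeman, 2026). Imola et al. (2025) use this noise to hide shifts of ranks on a bounded domain.

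**Algorithmic Fairness.** Chzhen et al. (2020) and Le Gouic et al. (2020) identify the optimal exactly fair regressor with the transports to a Wasserstein barycenter. Relaxations in Wasserstein distance are studied by Chzhen and Schreuder (2022) and Wang et al. (2026). We use the Kolmogorov–Smirnov relaxation, following Xian et al. (2024).

**Fairness and Privacy.** Most work on the two constraints together concerns classification (Cummings et al., 2019; Jagielski et al., 2019; Xue and Yu, 2026). The closest work is Xian et al. (2024). Lalanne et al. (2025) privately estimate smooth transport maps on a known bounded domain. We know of no earlier guarantee for purely private fair regression on an unbounded range.

## 2 Preliminaries

Let $X$ be the features, $Y\in\mathbb R$ the response, and $A\in\mathcal A$ the sensitive attribute, where $2\le|\mathcal A|<\infty$. Fix a regressor $f$ and write $Z=f(X,A)$. Let $w_a=\Pr(A=a)$, and let $r_a$ and $F_a$ be the law and CDF of $Z$ given $A=a$. The algorithm receives a dataset $S$ of $n$ i.i.d. copies of $(Z,A)$ and a number $0<w\le\min_a w_a$.

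**Definition 1 (Differential Privacy; Dwork et al., 2006).** An algorithm $\mathscr A$ is $\varepsilon$-DP if $\Pr(\mathscr A(S)\in O)\le e^\varepsilon\Pr(\mathscr A(S')\in O)$ for all events $O$ and all $S,S'$ differing by the substitution of one entry.

A *post-processor* $g=(g_a)_{a\in\mathcal A}$ is a family of randomized maps (Markov kernels) from $\mathbb R$ to $\mathbb R$.

**Definition 2 (Statistical Parity).** Let $G_a$ be the CDF of $g_a(Z)$ given $A=a$. The post-processor $g$ is $\alpha$-fair if
$$\Delta_{\rm SP}(g):=\max_{a,a'}\sup_t|G_a(t)-G_{a'}(t)|\le\alpha .$$
Fairness of a randomized regressor is defined in the same way.

The cost of a post-processor and the cost of fairness are
$$\mathrm{cost}(g)=\mathbb E[(g_A(Z)-Z)^2],\qquad \mathrm{OPT}=\inf\{\mathrm{cost}(g):\Delta_{\rm SP}(g)\le\alpha\}.$$
Thus $\mathrm{OPT}$ is the value of the relaxed barycenter problem of Xian et al. (2024). Our only assumption on the $r_a$ is that $\mathrm{OPT}<\infty$.

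We write $\mathrm{clip}(x;u,v)=\min(\max(x,u),v)$ for $u\le v$. This function is nondecreasing in each argument and 1-Lipschitz in the maximum norm on $(x,u,v)$.

## 3 Range-Free Fair and Private Post-Processing

The algorithm proceeds as follows.

1. Cut $\mathbb R$ into equal cells whose boundaries are nearly fair.
2. Estimate the CDFs inside the heavy cells, which are identified only by their hash values.
3. Compute a barycenter and transports separately in each heavy cell.

### 3.1 Localizing the Barycenter Problem

A finite cost of fairness does not restrict where the outputs lie. It does limit the total length of the thresholds at which parity fails.

**Lemma 1.** For $\eta>0$, the set $W=\{t:\max_{a,a'}|F_a(t)-F_{a'}(t)|>\alpha+\eta\}$ has Lebesgue measure at most $\sqrt{\mathrm{OPT}}/(w\eta)$.

A sufficiently coarse, randomly shifted grid therefore misses $W$. Once we have such a grid, no output needs to leave its cell. Cells of small mass need no correction, because the CDFs barely change across them.

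### 3.2 Private Ranks of Heavy Cells

The correction inside a heavy cell depends on each group's mass to its left, since this determines how much of the tolerance $\alpha$ is already used. One sample affects this rank for every cell to its right. Tree noise can hide such a change if the order of the cells is public. Here the order is private, and pure DP must hold even when we estimate it wrongly.

We first record the properties of tree noise.

**Lemma 2 (Dwork et al., 2010; Chan et al., 2011).** For $K\ge1$ and $\varepsilon>0$ there is a distribution $\mathrm{Tree}(K,\varepsilon)$ of vectors $\xi\in\mathbb R^K$ such that:

- for every $j_0$, the laws of $\xi$ and $\xi+(\mathbf 1[j\ge j_0])_{j\in[K]}$ are within a factor $e^\varepsilon$ of each other;
- with probability at least $1-\beta$, $\|\xi\|_\infty=O(\varepsilon^{-1}\ln^2(2K/\beta))$.

Let $D$ be a finite multiset of integers, and let $h:\mathbb Z\to[B]$ assign integers to *buckets*. The *leader* $c_b$ of bucket $b$ is its most frequent element in $D$. The *margin* $m_b$ is the largest multiplicity in the bucket minus the second largest, where missing multiplicities count as zero. When $m_b=0$, the leader may be any integer. Write $\mathrm{rk}_D(c)=\#\{x\in D:x<c\}$.

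Algorithm 1 uses a sorting network. For every $K$ there is one on $K$ inputs with $d=O(\ln 2K)$ layers of disjoint comparisons (Ajtai et al., 1983).

---
**Algorithm 1:** $\mathrm{Rank}(D,h,H,T,M,\varepsilon)$

**Require:** buckets $H\subseteq[B]$ with $K=|H|$, resolution $T>0$, integer $M\ge1$

1. *(Sort.)* Run the network on $H$. In each comparison of $(b,b')$, put $b$ first if and only if
$$\mathrm{sign}(c_{b'}-c_b)\min(m_b,m_{b'})+\mathrm{Laplace}(3d/\varepsilon)>0.$$
Call the resulting order $b_1,\dots,b_K$.
2. *(Cancel inversions.)* Set $u_j\gets m_{b_j}$. For each pair $j<j'$ in lexicographic order, if $c_{b_j}>c_{b_{j'}}$, subtract $\min(u_j,u_{j'})$ from both $u_j$ and $u_{j'}$.
3. *(Add noise.)* Draw $\xi\sim\mathrm{Tree}(K,\varepsilon/3)$. Let $y_j$ be the point of $\{0,T,\dots,MT\}$ nearest to $\mathrm{rk}_D(c_{b_j})+\xi_j$.
4. *(Release.)* Independently for each $j$, return $o_{b_j}\in\{0,T,\dots,MT\}$ with probability proportional to $\exp(\frac\varepsilon3u_j\mathbf 1[o_{b_j}=y_j])$.

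---

Line 2 is the vertex cover rule of Bar-Yehuda and Even (1981), and line 4 is an exponential mechanism (McSherry and Talwar, 2007). After line 2, the buckets with positive weight are correctly ordered, whatever happened in line 1. The remaining buckets return uniform noise.

**Theorem 3.** For fixed $h,H,T,M$, Algorithm 1 is $\varepsilon$-DP under insertion or deletion of one element of $D$. Suppose that $|D|\le MT$ and
$$m_b\ge T\ge C\varepsilon^{-1}\ln^2(2BM/\beta)\quad\text{for all }b\in H,$$
where $C$ is a universal constant. Then with probability at least $1-\beta$, $|o_b-\mathrm{rk}_D(c_b)|\le T$ for all $b\in H$.

### 3.3 Privacy via Hashing and Local CDF Estimation

Given a tolerance $\alpha\in[0,1]$, a slack $\varphi\in(0,1]$, a confidence parameter $\beta\in(0,1)$ and $\gamma>0$, set
$$\eta=\frac\varphi{40},\qquad\beta'=\frac\beta6,\qquad k=\left\lceil\frac2{w\eta^2\beta'}\right\rceil,\qquad B=\left\lceil\frac{18k^2}{w^2\eta\beta'}\right\rceil .$$
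For a grid $s+L\mathbb Z$, write $\rho=L/k$ and $t_{c,i}=s+cL+i\rho$. *Cell* $c\in\mathbb Z$ is $I_c=(t_{c,0},t_{c,k}]$, and its $i$-th *bin* is $(t_{c,i-1},t_{c,i}]$. Let $c(y)$ and $i(y)$ denote the cell and bin of $y$. Let $S_a$ be the multiset of sampled outputs of group $a$, and let $n_a=|S_a|$.

---
**Algorithm 2:** Range-Free Fair and Private Post-Processing

**Require:** samples $S$ and parameters $\alpha,\varphi,\gamma,\beta,w,\varepsilon$

1. For each $a$, set $\tilde n_a\gets\max(n_a+\mathrm{Laplace}(8/\varepsilon),\,wn/2)$. Define $\widehat F_a(t)=\#\{z\in S_a:z\le t\}/\tilde n_a$, which is not released.
2. Draw $\zeta\sim\mathrm{Laplace}(32/(wn\varepsilon))$. For $j=0,1,\dots$, set $L_j=2^j\sqrt\gamma$, draw $s_j\sim\mathrm{Uniform}[0,L_j)$ and $\zeta_j\sim\mathrm{Laplace}(64/(wn\varepsilon))$, and compute
$$\widehat\Delta_j=\max_{a,a'}\ \max_{t\in s_j+L_j\mathbb Z}|\widehat F_a(t)-\widehat F_{a'}(t)|.$$
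At the first $j$ with $\widehat\Delta_j+\zeta_j\le\alpha+4\eta+\zeta$, stop and set $(s,L)\gets(s_j,L_j)$.
3. Draw $\theta\sim\mathrm{Uniform}[0,1)$ and define $h(c)=1+\lfloor B\cdot(c\theta\bmod1)\rfloor$.
4. For each $a$ and $b\in[B]$, let $N_{a,b}(i)=\#\{z\in S_a:h(c(z))=b,\ i(z)\le i\}$ for $i\in[k]$. Set $\widetilde N_{a,b}\gets N_{a,b}+\mathrm{Tree}(k,\varepsilon/8)$ and $\widetilde N_{a,b}(0)=0$.
5. Set $H_a\gets\{b:\widetilde N_{a,b}(k)\ge4\eta\tilde n_a\}$ and $H\gets\bigcup_aH_a$.
6. For each $a$, set $(o_{a,b})_{b\in H_a}\gets\mathrm{Rank}(c(S_a),h,H_a,\eta\tilde n_a,\lceil2/\eta\rceil,\varepsilon/8)$.
7. For $b\in H_a$ and $0\le i\le k$, set $\widetilde F_{a,b}(i)\gets\max_{0\le\ell\le i}(o_{a,b}+\widetilde N_{a,b}(\ell))/\tilde n_a$.
8. Compute $Q_b$ by (2) for each $b\in H$, and return the post-processor $g$ described at (3).

---

**Steps 1 and 2 (Find the Grid and Estimate the CDFs).** Line 2 is a sparse vector search over scales. Line 3 folds the infinitely many cells into $B$ buckets. The number $\theta$ is independent of the data, and its digits can be drawn as needed. Lines 4–7 produce a table of CDF values for each heavy bucket.

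The guarantees hold when, for a universal constant $C_0$,
$$n\ge\frac{C_0}{w}\left(\frac{\ln(|\mathcal A|/\beta)}{\varphi^2}+\frac{\ln^2\frac1{w\varphi\beta}+\ln\ln(3+\mathrm{OPT}/\gamma)}{\varepsilon\varphi}\right).\tag{1}$$

**Theorem 4.** Assume (1), and let $\tau=\sqrt{\max(\mathrm{OPT},\gamma)}$. With probability at least $1-\beta$, there are cells $c_b\in h^{-1}(b)$, one for each $b\in H$, such that for all $a,a'$:

1. $|\tilde n_a/(nw_a)-1|\le\eta$ and $\rho\le\eta\tau$;
2. $|F_a(t)-F_{a'}(t)|\le\alpha+7\eta$ for all $t\in s+L\mathbb Z$;
3. $r_a(I_c)\le7\eta$ whenever $h(c)\notin H_a$;
4. the union of the *stray* cells, those with $h(c)\in H$ and $c\ne c_{h(c)}$, has $r_a$-mass at most $1/k^2$;
5. $|\widetilde F_{a,b}(i)-F_a(t_{c_b,i})|\le4\eta$ for all $b\in H_a$ and $0\le i\le k$.

**Step 3 (Compute Local Barycenters).** Let $\omega_{\ell\ell'}$ equal $1$ if $\ell=\ell'$ and $2$ otherwise, and define
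$$J(Q;\Phi,\kappa)=\sum_{1\le\ell\le\ell'<k}\omega_{\ell\ell'}\Big[(\Phi(\ell)-Q(\ell')-\kappa)_++(Q(\ell)-\Phi(\ell')-\kappa)_+\Big].$$
This is a discrete version, with tolerance $\kappa$, of the formula for $W_2^2$ as a double integral of CDFs (see Bobkov and Ledoux, 2019). For each $b\in H$, we solve the linear program
$$Q_b\in\operatorname*{argmin}_{0\le Q(1)\le\dots\le Q(k-1)\le1}\ \sum_{a:\,b\in H_a}\tilde n_a\,J\big(Q;\widetilde F_{a,b},\tfrac\alpha2+4\eta\big).\tag{2}$$
Write $Q_b^{-1}(u)=\min(\{\ell\in[k-1]:Q_b(\ell)\ge u\}\cup\{k\})$.

**Post-Processed Fair Regressor.** On input $y$, let $c=c(y)$, $i=i(y)$ and $b=h(c)$. With probability $8\eta$, and always when $b\notin H_a$, the map $g_a$ returns $y$. Otherwise it draws $V\sim\mathrm{Uniform}[0,1]$ and returns $t_{c,i'}$, where
$$\widetilde U=(1-V)\widetilde F_{a,b}(i-1)+V\widetilde F_{a,b}(i),\qquad i'=\mathrm{clip}\big(i;\,Q_b^{-1}(\widetilde U-\kappa),\,Q_b^{-1}(\widetilde U+\kappa)\big),\tag{3}$$
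and $\kappa=\alpha/2+12\eta$.

Every cell is mapped into itself, and $i'$ is nondecreasing in $i$. So $g_a$ is nondecreasing on $\mathbb R$ for each value of its internal randomness.

### 3.4 Statistical Analysis

**Theorem 5.** Algorithm 2 is $\varepsilon$-DP. Under (1), with probability at least $1-\beta$, its output satisfies
$$\Delta_{\rm SP}(g)\le\alpha+\varphi\qquad\text{and}\qquad\mathrm{cost}(g)\le\max(\mathrm{OPT},\gamma).$$

As in Xian et al. (2024), the cost is compared with the $\alpha$-fair optimum while the output is $(\alpha+\varphi)$-fair. Our analysis uses this slack to absorb the estimation error, which is why no $n^{-1/2}$ term appears in the cost.

To state the consequence for regression, let $f^*$ be the Bayes regressor and $\mathit{ER}(f')=\mathbb E[(f'(X,A)-f^*(X,A))^2]$. Let $\mathit{ER}^*$ be the infimum of $\mathit{ER}$ over $\alpha$-fair regressors, and set $\bar f(x,a)=g_a(f(x,a))$.

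**Corollary 6.** On the event of Theorem 5,
$$\sqrt{\mathit{ER}(\bar f)}\le\sqrt{\max(\mathit{ER}^*,\gamma)}+2\sqrt{\mathit{ER}(f)}.$$
If $Y,Z\in[0,1]$ and $\bar f$ is clipped to $[0,1]$, then for every $\gamma>0$, a suitable choice of $\varphi$ gives, with probability at least $1-\beta$,
$$\mathit{ER}(\bar f)-\mathit{ER}^*\le\gamma+4\,\mathbb E|f(X,A)-f^*(X,A)|,$$
$$\Delta_{\rm SP}(\bar f)\le\alpha+O\left(\sqrt{\frac{\ln(|\mathcal A|/\beta)}{nw}}+\frac{\ln^2(n/\beta)+\ln\ln(3+1/\gamma)}{nw\varepsilon}\right).$$
If the required $\varphi$ exceeds 1, we take $g$ to be the identity.

For comparison, the bounds of Xian et al. need at least $8/\gamma$ bins to reach error $\gamma$, so their fairness slack grows as $\gamma^{-1/2}$. Here it grows as $\ln\ln(1/\gamma)$.

## 4 Lower Bounds

Say that $g$ *succeeds* on a distribution if $\Delta_{\rm SP}(g)\le\alpha+\varphi$ and $\mathrm{cost}(g)\le\mathrm{OPT}+\gamma$. Throughout this section there are two groups, with $w_1=w_2=1/2$.

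**Error-Privacy-Fairness Trade-Off.** The double logarithm in (1) is necessary even when the range is known.

**Theorem 7.** Let $\alpha\in[0,1/2]$, $0<\varphi\le1/8$ and $0<\gamma\le\varphi/64$. Suppose an $\varepsilon$-DP algorithm succeeds with probability at least $2/3$ on every distribution with $Z\in[0,1]$. Then
$$n=\Omega\left(\frac1{\varphi^2}\right)\qquad\text{and}\qquad n\ge\frac1{12\varepsilon\varphi}\ln\frac{\lfloor\log_{64}(\varphi/\gamma)\rfloor}{24}.$$

Rescaling the outputs shows that the dependence on $\mathrm{OPT}$ in (1) cannot be removed either.

Theorems 5 and 7 together determine the best error for outputs in $[0,1]$. Once $n\ge C(\varphi^{-2}+\ln^2(1/\varphi)/(\varepsilon\varphi))$ for a large enough constant $C$, the smallest attainable excess cost is
$$\gamma=\exp\big(-\exp(\Theta(\varepsilon\varphi n))\big).$$

**Choosing the Interval Privately Does Not Suffice.** Call $g$ *confined* if there is a bounded interval $I$, which may depend on $g$, such that $g_a(y)\in I\cup\{y\}$ almost surely for all $a$ and $y$. Transporting to a histogram barycenter gives a confined post-processor, however the interval and bins are selected.

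**Proposition 8.** Fix $n,\varepsilon,\gamma$, and let $\alpha+\varphi<1$. Suppose an $\varepsilon$-DP algorithm always returns a confined post-processor. On the instance $r_1=\delta_x$, $r_2=\delta_{x+1}$, which has $\mathrm{OPT}\le1/4$, its success probability tends to $0$ as $x\to\infty$.

Algorithm 2 avoids this obstruction by repeating each correction in infinitely many cells, whose total mass outside the intended cell is negligible.

## 5 Conclusion and Future Work

We showed that fair post-processing under pure differential privacy needs neither a bounded range nor a global estimate of the output distributions. The only remaining dependence on those distributions is doubly logarithmic in the cost of fairness, and it is unavoidable.

Our lower bounds do not address the $\ln^2$ term in (1) or the dependence on $w$ and $\beta$. For two balanced groups and constant confidence, the $\ln^2$ term is dominated by the sampling term when $\varepsilon\ge\varphi\ln^2(1/\varphi)$. The numbers of bins and buckets are polynomial in $1/(w\varphi\beta)$ but large, and we have not evaluated the algorithm experimentally. A practical version and the attribute-blind setting are left open.

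## A Proofs for Sections 3.1 and 3.2

**Proof of Lemma 1.** Let $g$ be $\alpha$-fair, with output CDFs $G_a$. For $t\in W$, the triangle inequality gives $\sum_a|F_a(t)-G_a(t)|>\eta$. Hence
$$\eta\,\mathrm{Leb}(W)\le\sum_a\int|F_a-G_a|\le\sum_a\mathbb E\big[|g_a(Z)-Z|\;\big|\;A=a\big]\le\frac{\sqrt{\mathrm{cost}(g)}}w.$$
Take the infimum over $g$. ∎

**Proof of Lemma 2.** We recall the standard argument. Let $d=1+\lceil\log_2K\rceil$, and give each dyadic subinterval of $[2^{d-1}]$ an independent $\mathrm{Laplace}(d/\varepsilon)$ variable. Partition $[j]$ into at most $d$ dyadic intervals, and let $\xi_j$ be the sum of their variables.

Adding 1 to the variables of the at most $d$ intervals containing $j_0$ adds $\mathbf 1[j\ge j_0]$ to $\xi_j$. It changes the joint density of the variables by a factor of at most $e^\varepsilon$, which proves the first claim.

Each variable has moment generating function $4/3$ at $\pm\varepsilon/(2d)$. So $\Pr(|\xi_j|>x)\le2(4/3)^de^{-\varepsilon x/(2d)}$, and a union bound proves the second claim. ∎

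**Proof of Theorem 3.** The case $K=0$ is trivial, so assume $K\ge1$.

*Privacy.* Let $D'$ be $D$ with one element $x$ inserted. Only the margin of bucket $h(x)$ can change, and it changes by at most 1.

A leader with positive margin in $D$ is still a most frequent element in $D'$. So if a bucket has positive margin in both datasets, its leader is the same in both. If its margin is zero, its leader has no effect on the output: its comparison statistics are zero, its cancellations subtract zero, and its release is uniform. We may therefore use the same leaders $(c_b)_{b\in H}$ for $D$ and $D'$.

Given the outcomes of the earlier layers of the network, at most one statistic in the next layer changes, and it changes by at most 1. By the Laplace mechanism and composition over the $d$ layers, the order $b_1,\dots,b_K$ is $\varepsilon/3$-DP. Fix this order from now on.

Line 2 then applies the same sequence of maps $(p,q)\mapsto((p-q)_+,(q-p)_+)$ on both datasets. Each map is nonexpansive in $\ell_1$, because the distance between two images equals $|(p-q)-(p'-q')|$. The final weights $u,u'$ are therefore integer vectors with $\|u-u'\|_1\le1$. In particular, one of their supports contains the other. Let $E$ be the larger support.

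After an inverted pair is processed, one of its two weights is zero and stays zero. Hence $j\mapsto c_{b_j}$ is nondecreasing on $E$, and there is a $j_0$ such that
$$\mathrm{rk}_{D'}(c_{b_j})-\mathrm{rk}_D(c_{b_j})=\mathbf 1[x<c_{b_j}]=\mathbf 1[j\ge j_0]\qquad\text{for all }j\in E.$$
Ranks outside $E$ affect neither output. By Lemma 2, replacing the ranks of $D'$ by those of $D$ changes the output law by a factor of at most $e^{\varepsilon/3}$.

It remains to replace $u'$ by $u$, which affects at most one coordinate $j$. Given $y_j$, the probabilities in that coordinate are
$$\frac{e^{\varepsilon u_j/3}}{e^{\varepsilon u_j/3}+M}\qquad\text{and}\qquad\frac1{e^{\varepsilon u_j/3}+M}.$$
Each changes by a factor of at most $e^{\varepsilon/3}$. All three comparisons hold in both directions, so the algorithm is $\varepsilon$-DP.

*Accuracy.* There are at most $Kd$ comparisons, and each errs with probability at most $e^{-\varepsilon T/(3d)}$. If none errs, line 2 does nothing and every $u_j\ge T$. Then $\Pr(o_{b_j}\ne y_j)\le Me^{-\varepsilon T/3}$ for each $j$.

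The ranks lie in $[0,MT]$, so $\|\xi\|_\infty\le T/2$ implies $|y_j-\mathrm{rk}_D(c_{b_j})|\le T$. Since $K\le B$, for large enough $C$ each of the three kinds of failure has probability at most $\beta/3$. ∎

## B Proofs for Sections 3.3 and 3.4

**Proof of Theorem 4.** We use six events, each of which adds at most $\beta'$ to the failure probability. Note that $|\mathcal A|\le1/w$ and $\ln(kB)=O(\ln\frac1{w\varphi\beta})$.

*Sampling.* By (1), the Chernoff bound, the Laplace tail bound and the Dvoretzky–Kiefer–Wolfowitz inequality, the following hold for all $a$ with probability at least $1-\beta'$:

- $|n_a-nw_a|\le\eta nw_a/8$;
- the noise in line 1 has magnitude at most $\eta nw/8$;
- the empirical CDF of $S_a$ is uniformly within $\eta/2$ of $F_a$.

On this event,
$$\left|\frac{\tilde n_a}{nw_a}-1\right|\le\frac\eta4,\qquad\left|\frac{n_a}{\tilde n_a}-1\right|\le\frac\eta4,\qquad\|\widehat F_a-F_a\|_\infty\le\eta.\tag{4}$$

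*The grid.* Let $j^*$ be the least $j$ with $L_j\ge\tau/(w\eta\beta')$. Since $L_0\le\tau$, we have $L_{j^*}\le2\tau/(w\eta\beta')$.

The expected number of points of $s_{j^*}+L_{j^*}\mathbb Z$ in $W$ is $\mathrm{Leb}(W)/L_{j^*}$, which is at most $\beta'$ by Lemma 1. The second event is that there are no such points. Then $\widehat\Delta_{j^*}\le\alpha+3\eta$ by (4).

The third event is that $|\zeta|,|\zeta_0|,\dots,|\zeta_{j^*}|\le\eta/2$. It fails with probability at most $(j^*+2)e^{-wn\varepsilon\eta/128}$. This is at most $\beta'$ by (1), because
$$j^*\le1+\log_2\frac\tau{\sqrt\gamma}+\log_2\frac1{w\eta\beta'}.$$
The search therefore stops at some $j\le j^*$ with $\widehat\Delta_j\le\alpha+5\eta$. So $\rho\le L_{j^*}/k\le\eta\tau$. Together with (4), this proves claims 1 and 2.

*Collisions.* Write $\hat r_a(I)=\#\{z\in S_a:z\in I\}/\tilde n_a$, and let
$$\nu(c)=\sum_a\big(r_a(I_c)+\hat r_a(I_c)\big).$$
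This measure on $\mathbb Z$ is independent of $\theta$, and by (4) it has total mass at most $3/w$.

If $c\ne c'$ and $h(c)=h(c')$, then $(c-c')\theta$ is within $1/B$ of an integer. This has probability $2/B$. By Markov's inequality and the choice of $B$, the fourth event
$$\sum_{c\ne c'}\nu(c)\nu(c')\mathbf 1[h(c)=h(c')]\le\frac\eta{k^2}\tag{5}$$
fails with probability at most $\beta'$.

For a bucket $b$ with $\nu$-mass $P_b>0$, let $c_b$ maximize $\nu$ over the bucket, and put $x_b=P_b-\nu(c_b)$. The contribution of this bucket to (5) is
$$P_b^2-\sum_{h(c)=b}\nu(c)^2\ge P_b^2-\nu(c_b)P_b=P_bx_b.$$
Hence $\sum_bP_bx_b\le\eta/k^2$.

*Heavy buckets.* The fifth event is that $|\widetilde N_{a,b}(i)-N_{a,b}(i)|\le\eta\tilde n_a$ for all $a,b,i$. It fails with probability at most $\beta'$ by Lemma 2, a union bound over $(a,b)$, and (1).

If $h(c)\notin H_a$, then $\hat r_a(I_c)\le5\eta$, and (4) gives claim 3. If $b\in H_a$, then $N_{a,b}(k)\ge3\eta\tilde n_a$, so $P_b\ge\eta$. It follows that $\sum_{b\in H}x_b\le1/k^2\le\eta$, which gives claim 4.

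*Ranks.* For $b\in H_a$, at most $\eta\tilde n_a$ samples of group $a$ lie in stray cells of bucket $b$. So at least $2\eta\tilde n_a$ lie in cell $c_b$. Thus $c_b$ is the leader of $b$ in $c(S_a)$, with margin at least $\eta\tilde n_a$. Also $n_a\le2\tilde n_a$.

By (1), Theorem 3 applies to each group with confidence parameter $\beta'/|\mathcal A|$. This gives the sixth event:
$$|o_{a,b}/\tilde n_a-\widehat F_a(t_{c_b,0})|\le\eta\qquad\text{for all }a\text{ and }b\in H_a.$$
The rank error, the tree noise, the stray samples and the sampling error each contribute at most $\eta$, so
$$\left|\frac{o_{a,b}+\widetilde N_{a,b}(i)}{\tilde n_a}-F_a(t_{c_b,i})\right|\le4\eta .$$
Since $F_a$ is nondecreasing, the running maximum in line 7 satisfies the same bound. This is claim 5. ∎

**Proof of Theorem 5.**

*Privacy.* Only lines 1, 2, 4 and 6 access the data. We check that each is $\varepsilon/4$-DP given the earlier releases.

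In line 1, the vector $(n_a)$ has $\ell_1$ sensitivity 2. Line 2 is the AboveThreshold mechanism, applied to the queries $-\widehat\Delta_j$. For queries of sensitivity $\Delta$, that mechanism is $\varepsilon'$-DP with Laplace scales $2\Delta/\varepsilon'$ for the threshold and $4\Delta/\varepsilon'$ for the queries (Dwork and Roth, 2014, Theorem 3.23). Here $\Delta=4/(wn)$, because $\tilde n_a\ge wn/2$. The search halts almost surely since the queries are bounded.

An insertion or deletion changes one vector $N_{a,b}$ by a unit step, and it changes the input of one call to Rank. By Lemma 2 and Theorem 3, lines 4 and 6 are each $\varepsilon/8$-DP under such a change. They are therefore $\varepsilon/4$-DP under substitution. Composition proves the privacy claim.

*Notation.* From now on, fix an outcome in the event of Theorem 4. Probabilities refer to a fresh pair $(Z,A)$ and the randomness of the post-processors. Let $g^\circ$ be $g$ without the coin of probability $8\eta$.

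Call $(a,c)$ *active* if $c=c_b$ for some $b\in H_a$. For such a pair, write $\Phi_{a,b}(\ell)=F_a(t_{c,\ell})$, abbreviated to $\Phi$. Condition on $A=a$. On the event $Z\in I_c$, let $i=i(Z)$ and define the true randomized rank
$$U=(1-V)\Phi(i-1)+V\Phi(i).$$
Restricted to this event, the law of $U$ is Lebesgue measure on $(\Phi(0),\Phi(k)]$. By claim 5, $|U-\widetilde U|\le4\eta$. Also, for $1\le\ell<k$,
$$Q_b^{-1}(u)\le\ell\iff u\le Q_b(\ell).\tag{6}$$

*Error Bound.* Counting ordered pairs of integers in $[\min(i,i'),\max(i,i'))$ gives
$$(i-i')^2=\sum_{1\le\ell\le\ell'<k}\omega_{\ell\ell'}\big(\mathbf 1[i\le\ell,\ i'>\ell']+\mathbf 1[i'\le\ell,\ i>\ell']\big).\tag{7}$$

If $i\le\ell\le\ell'<i'$, then $i'=Q_b^{-1}(\widetilde U-\kappa)$, and (6) yields
$$Q_b(\ell')+\kappa-4\eta<U\le\Phi(\ell).$$
If $i'\le\ell\le\ell'<i$, then $i'=Q_b^{-1}(\widetilde U+\kappa)$, and (6) yields
$$\Phi(\ell')\le U\le Q_b(\ell)-\kappa+4\eta.$$
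Taking expectations in (7), we obtain
$$e_{a,b}:=\mathbb E\big[(i-i')^2\,\mathbf 1[Z\in I_{c_b}]\;\big|\;A=a\big]\le J(Q_b;\Phi_{a,b},\tfrac\alpha2+8\eta).$$

Let $g^*$ be any $\alpha$-fair post-processor, with output $Z^*=g^*_A(Z)$ and output CDFs $G_a^*$. Put
$$Q_b^*(\ell)=\tfrac12\Big(\max_aG_a^*(t_{c_b,\ell})+\min_aG_a^*(t_{c_b,\ell})\Big).$$
This vector is feasible in (2), and $Q_b^*(\ell)$ is within $\alpha/2$ of every $G_a^*(t_{c_b,\ell})$.

If $\|\Phi-\Phi'\|_\infty\le4\eta$, then $J(Q;\Phi,x+4\eta)\le J(Q;\Phi',x)$ term by term. We use this fact, then the optimality of $Q_b$, and then this fact again. With sums over $\{a:b\in H_a\}$,
$$\begin{aligned}\sum_a\tilde n_ae_{a,b}&\le\sum_a\tilde n_aJ(Q_b;\widetilde F_{a,b},\tfrac\alpha2+4\eta)\\&\le\sum_a\tilde n_aJ(Q_b^*;\widetilde F_{a,b},\tfrac\alpha2+4\eta)\\&\le\sum_a\tilde n_aJ(Q_b^*;\Phi_{a,b},\tfrac\alpha2).\end{aligned}\tag{8}$$

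Write $t=t_{c_b,\ell}$ and $t'=t_{c_b,\ell'}$. The terms in the last line of (8) satisfy
$$(\Phi_{a,b}(\ell)-Q_b^*(\ell')-\tfrac\alpha2)_+\le(F_a(t)-G_a^*(t'))_+\le\Pr(Z\le t,\ Z^*>t'\mid A=a),$$
$$(Q_b^*(\ell)-\Phi_{a,b}(\ell')-\tfrac\alpha2)_+\le(G_a^*(t)-F_a(t'))_+\le\Pr(Z^*\le t,\ Z>t'\mid A=a).$$
The two events are disjoint, and each places both $t$ and $t'$ in $[\min(Z,Z^*),\max(Z,Z^*))$. That interval contains at most $|Z-Z^*|/\rho+1$ points of $s+\rho\mathbb Z$. The cells $c_b$ are distinct, so counting ordered pairs gives
$$\rho^2\sum_{b\in H_a}J(Q_b^*;\Phi_{a,b},\tfrac\alpha2)\le\mathbb E\big[(|Z-Z^*|+\rho)^2\mid A=a\big].$$

Let $\lambda=(1+\eta)/(1-\eta)$. Sum (8) over $b$, use claim 1 to change the weights, and take the infimum over $g^*$. This gives
$$\rho^2\sum_aw_a\sum_{b\in H_a}e_{a,b}\le\lambda\big(\sqrt{\mathrm{OPT}}+\rho\big)^2.$$

On active pairs, $g^\circ$ moves $Z$ by at most $\rho|i-i'|+\rho$. On stray cells, which have probability at most $1/k^2$, it moves $Z$ by at most $L=k\rho$. Elsewhere it does not move $Z$. By Minkowski's inequality and $\rho\le\eta\tau$,
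$$\sqrt{\mathrm{cost}(g^\circ)}\le\sqrt\lambda\,\big(\sqrt{\mathrm{OPT}}+\rho\big)+2\rho\le\sqrt\lambda\,(1+3\eta)\tau.$$
Finally, $1-8\eta\le(1-\eta)(1-7\eta)$ and $(1+\eta)(1+3\eta)^2\le e^{7\eta}$. Therefore
$$\mathrm{cost}(g)=(1-8\eta)\,\mathrm{cost}(g^\circ)\le(1-7\eta)e^{7\eta}\tau^2\le\tau^2.$$

*Fairness Guarantee.* Let $G_a^\circ$ be the output CDFs of $g^\circ$. Fix groups $a,a'$ and a threshold $t\in[t_{c,\ell},t_{c,\ell+1})$, where $0\le\ell<k$. Put $u_a=F_a(t_{c,0})$ and $v_a=F_a(t_{c,k})$.

Cells are mapped into themselves, so $G_a^\circ(t)\in[u_a,v_a]$. By claim 2, both $|u_a-u_{a'}|$ and $|v_a-v_{a'}|$ are at most $\alpha+7\eta$.

Suppose one of the two pairs, say $(a',c)$, is not active. Then $v_{a'}-u_{a'}\le7\eta$ by claims 3 and 4, and
$$|G_a^\circ(t)-G_{a'}^\circ(t)|\le\max(v_a-u_{a'},\,v_{a'}-u_a)\le\alpha+14\eta.$$

Now suppose both pairs are active, with $c=c_b$. If $\ell=0$, the two CDF values are $u_a$ and $u_{a'}$, which differ by at most $\alpha+7\eta$. If $\ell\ge1$, then (3) and (6) give
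$$U\le Q_b(\ell)-\kappa-4\eta\ \Longrightarrow\ i'\le\ell\ \Longrightarrow\ U\le Q_b(\ell)+\kappa+4\eta.$$
So $G_a^\circ(t)$ lies between the two values $\mathrm{clip}(Q_b(\ell)\pm(\kappa+4\eta);u_a,v_a)$, and likewise for $a'$. Since clip is 1-Lipschitz,
$$|G_a^\circ(t)-G_{a'}^\circ(t)|\le\max(2\kappa+8\eta,\ \alpha+7\eta)=\alpha+32\eta.$$
Mixing with the identity adds at most $8\eta$. Thus $\Delta_{\rm SP}(g)\le\alpha+40\eta=\alpha+\varphi$. ∎

**Proof of Corollary 6.** Let $f'$ be an $\alpha$-fair regressor. The conditional law of $f'(X,A)$ given $(Z,A)$ is an $\alpha$-fair post-processor, so $\mathrm{OPT}\le\mathbb E(f'-f)^2$. Minkowski's inequality now gives
$$\sqrt{\mathrm{OPT}}\le\sqrt{\mathit{ER}^*}+\sqrt{\mathit{ER}(f)},\qquad\sqrt{\mathit{ER}(\bar f)}\le\sqrt{\mathrm{cost}(g)}+\sqrt{\mathit{ER}(f)}.$$
These two bounds and Theorem 5 prove the first claim.

In the bounded case, clipping to $[0,1]$ increases none of cost, excess risk and $\Delta_{\rm SP}$, so we may also take $f'\in[0,1]$. For $x,y,y'\in[0,1]$, we have $|(x-y)^2-(x-y')^2|\le2|y-y'|$. Hence
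$$\mathit{ER}(\bar f)\le\mathrm{OPT}+\gamma+2\,\mathbb E|f-f^*|\le\mathit{ER}(f')+\gamma+4\,\mathbb E|f-f^*|.$$

Take $\varphi$ to be a large constant times the stated rate. If $\varphi\le1$, then $nw\ge1$ and $w\varphi\ge\sqrt{w/n}\ge1/n$. Since $\mathrm{OPT}\le1$, condition (1) holds. If $\varphi>1$, the identity satisfies both bounds. ∎

## C Proofs for Section 4

**Proof of Theorem 7.**

*The privacy term.* Let $p=4\varphi$ and $K=\lfloor\log_{64}(\varphi/\gamma)\rfloor$. For $j\in[K]$ and $x\in[1/4,1/2]$, put $u=u_j=8^{-j}$, and define the instance $(j,x)$ by
$$r_1=(1-p)\delta_0+p\,\delta_x,\qquad r_2=(1-p-\alpha)\delta_0+p\,\delta_{x+u}+\alpha\,\delta_1.$$
Moving the atoms at $x$ and $x+u$ to $t=x+u/2$ is $\alpha$-fair, so $\mathrm{OPT}\le pu^2/4$. Also $\gamma\le\varphi u^2=pu^2/4$. A successful $g$ therefore has cost at most $pu^2/2$.

Let $\sigma_a(y)^2=\mathbb E(g_a(y)-y)^2$. We claim that if $g$ succeeds on $(j,x)$, then
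$$\sigma_1(x)\in[u/4,u]\quad\text{or}\quad\sigma_2(x+u)\in[u/4,u].\tag{9}$$
The cost bound shows that both quantities are at most $u$. For the lower bound, put
$$m=(1-p)\Pr(g_1(0)>t)+\alpha\Pr(g_2(1)\le t).$$
These moves have length at least $1/4$, so $m/32\le pu^2/2$. Since $u\le1/8$, this gives $m\le p/4$.

Let $\pi_1=\Pr(g_1(x)>t)$ and $\pi_2=\Pr(g_2(x+u)\le t)$. Fairness at the threshold $t$ requires
$$\alpha+p/4\ \ge\ G_1(t)-G_2(t)\ \ge\ \alpha+p-m-p(\pi_1+\pi_2).$$
So some $\pi_a\ge1/4$. The corresponding move has length at least $u/2$, which proves (9).

The intervals $[u_j/4,u_j]$ are disjoint. Hence, for every fixed $g$,
$$\sum_{j=1}^K\mathrm{Leb}\{x:g\text{ succeeds on }(j,x)\}\le\sum_{a=1}^2\sum_{j=1}^K\mathrm{Leb}\{y\in[0,1]:\sigma_a(y)\in[u_j/4,u_j]\}\le2.\tag{10}$$

We finish with the coupling form of the packing argument (cf. Acharya et al., 2021). Given a sample $S$ from $(j,x)$, form $S_0$ by replacing the outputs $x$ and $x+u$ with $0$. The law of $S_0$ does not depend on $(j,x)$. By Markov's inequality, $S$ and $S_0$ differ in more than $3pn$ entries with probability at most $1/3$. Group privacy gives
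$$\Pr\big(\mathscr A(S_0)\text{ succeeds on }(j,x)\big)\ge e^{-3\varepsilon pn}\left(\tfrac23-\tfrac13\right).$$
Integrate over $x$, sum over $j$, and apply (10). This gives $Ke^{-12\varepsilon\varphi n}/12\le2$, as required.

*The sampling term.* Consider two instances supported on $\{0,1\}$. Both have $r_2(\{0\})=1/8$. The first has $r_1(\{0\})=1/8+\alpha$, and the second has $r_1(\{0\})=1/8+\alpha+2\varphi\le7/8$.

The first instance has $\mathrm{OPT}=0$. If $g$ succeeds on it, the conditional probabilities of crossing the threshold $1/2$, summed over the two groups, are at most $8\gamma$. Each atom is at most three times heavier in the second instance, so there this sum is at most $24\gamma<\varphi$. The disparity of $g$ on the second instance then exceeds $\alpha+\varphi$.

No $g$ succeeds on both instances, so the two laws of $S$ are at total variation distance at least $1/3$. Their KL divergence is $O(n\varphi^2)$, and Pinsker's inequality gives $n=\Omega(\varphi^{-2})$. ∎

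**Proof of Proposition 8.** Fix a confined $g$ with interval $I$, and let $x>\sup I$. Then $G_1(x)=1$ and $G_2(x)=\Pr(g_2(x+1)\in I)$. Fairness forces the latter probability to be at least $1-\alpha-\varphi$, and hence
$$\mathrm{cost}(g)\ge\tfrac12(1-\alpha-\varphi)(x-\sup I)^2.$$
This exceeds $1/4+\gamma$ for all large $x$, so $g$ fails for all large $x$.

Fix any dataset $S_0$ of size $n$. By dominated convergence, the probability that $\mathscr A(S_0)$ succeeds on the instance at $x$ tends to $0$. By group privacy, the success probability from any other dataset of size $n$ is at most $e^{\varepsilon n}$ times as large, so it also tends to $0$. ∎
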